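# The Error Plateau of a Wide Sigmoid Network: On-line Learning can find Directions that Batch Learning misses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plain on-line backpropagation: quadratic error, one fresh pattern per step, one constant learning rate, and all weights updated together. The network has a linear output and one layer of tanh nodes, at least as wide as the input. The initial weights and the learning rate are polynomially small. The inputs $X$ are whitened, and the target $y$ is bounded and uncorrelated with polynomials of degree at most three, so learning starts on a plateau.

We prove that the hidden weights follow an explicit differential equation governed by the average $M$ of $y^2XX^T$. If the least eigenvalue of $M$ is separated by a fixed gap, Gaussian hidden weights in a sufficiently wide layer turn towards its eigenvector in polynomially many steps.

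This has two consequences. For Gaussian single-index targets that satisfy an explicit condition on $y^2$, the hidden direction is found in a time that does not depend on the information exponent. For a family of parity problems with real-valued targets, on-line learning finds the relevant inputs in polynomial time. On the same family, exact batch learning from zero output weights, with a stable learning rate, needs exponential time. The error itself stays at the plateau level during this phase. For the parity problems a standard second stage reduces it.

## 1 Introduction

The XOR problem and its generalization, parity, are the usual examples of tasks on which backpropagation meets a plateau. Sprinkhuizen-Kuyper and Boers [18] proved that the finite stationary points of the 2-2-1 XOR network with positive error are all saddle points, some of them visible as such only at third or fourth order. They called a stationary point *unstable* if the total gradient vanishes while the gradient for some pattern does not. They noted that on-line learning can leave such a point and batch learning cannot, and they hoped for algorithms that can cope with very flat saddle points.

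In many dimensions, being able to move is of little use unless the movement has the right direction. We therefore ask where on-line learning goes on a plateau.

The established picture is pessimistic. Consider a target $g(u\cdot x)$ of $n$ Gaussian inputs. The degree $\ell$ of the first nonzero Hermite coefficient of $g$ is called the *information exponent*, and it measures the flatness of the plateau. On-line learning of one normalized node with small steps needs about $n^{\ell-1}$ patterns to find $u$ [4]. Methods that see the target only through correlations face lower bounds of the form $n^{\Omega(\ell)}$ [8]. Barzilai and Shamir [3] prove lower bounds for unmodified on-line learning in several settings, including periodic targets.

The known ways past such barriers change the algorithm or the data. One can reuse patterns [9, 15], change the error function [12], or present correlated patterns [7]. Closest to our result, one can update one layer before the other on the same pattern, which puts $y^2$ into the update [19]. On-line learning is also known to be stronger than batch learning on networks that are specially wired to emulate another algorithm [1, 2].

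We prove that, for the targets described below, none of these changes is needed. We use the quadratic error

$$E=\tfrac12\langle (y-F)^2\rangle ,$$

where $F$ is the output of the network and $\langle\cdot\rangle$ is the average over the patterns. On the plateau the output weights fluctuate, with a covariance that depends on $y^2$. The term $F^2$ in the error converts these fluctuations into a systematic force on the hidden weights. Theorem 3.1 determines the resulting motion, and theorem 3.2 shows where it leads.

That gradient noise causes a drift along a set of minima is due to Blanc et al. [6]. Li, Wang and Arora [17] describe this drift for a fixed problem as the learning rate tends to zero. Its effect on the balance between layers and on irrelevant inputs is studied in [21, 5]. Estimating directions from matrices like $M$ is classical [16]. Our contribution is to control the drift of the sigmoid network with polynomial bounds in the dimension, and to show that it solves problems that are exponentially hard for correlations.

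The results have definite limits. The weights and the learning rate are small, the polynomials have large degree, and $M$ needs a gap above its least eigenvalue. Targets with values $\pm1$ have $M=I$ and hence no gap.

## 2 The network

The network has an input vector $X\in\mathbb R^d$, $h$ hidden nodes, and a linear output unit without threshold:

$$F(X)=\sum_{j=1}^h v_j\tanh(w_j\cdot X). \tag{2.1}$$

In the applications $X=(1,x_1,\dots,x_n)$ and $d=n+1$, so the hidden nodes have trainable thresholds. The $h\times d$ matrix $W$ has rows $w_j$.

A step of *on-line learning* draws an independent pattern $(X,y)$, computes $r=y-F(X)$, and changes all weights simultaneously:

$$\Delta v_j=\eta\, r\tanh(w_j\cdot X),\qquad \Delta w_j=\eta\, r\,v_j\tanh'(w_j\cdot X)\,X. \tag{2.2}$$

*Batch learning* uses the average of (2.2) over all patterns.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order on symmetric matrices.

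### 2.1 Some theorems

The following results are standard.

**Theorem 2.1 (Azuma–Hoeffding)** *A sum of martingale differences bounded in absolute value by constants $c_i$ exceeds $\lambda>0$ with probability at most $\exp(-\lambda^2/(2\sum c_i^2))$.*

**Theorem 2.2 (Lyapunov)** *For $A\succ0$ the map $L_A(Z)=AZ+ZA$ has inverse $L_A^{-1}(Z)=\int_0^\infty e^{-tA}Ze^{-tA}dt$. This inverse preserves $\preceq$ and has norm at most $\frac12\|A^{-1}\|$ for both matrix norms.*

**Theorem 2.3 ([20])** *If an $h\times d$ matrix, $h\ge d$, has independent $N(0,1/h)$ entries, then with probability at least $1-2e^{-d/2}$ all its singular values are within $2\sqrt{d/h}$ of 1.*

**Theorem 2.4 (Weyl, Davis–Kahan)** *If two symmetric matrices differ by at most $\delta$ in operator norm, their ordered eigenvalues differ by at most $\delta$. If the largest eigenvalue of the first has gap $g>0$, the sine of the angle between their top eigenvectors is at most $2\delta/g$.*

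**Theorem 2.5 (Hobby–Rice [11])** *For any $\ell$ integrable functions on an interval, there is a function with values $\pm1$ and at most $\ell$ sign changes that is orthogonal to all of them.*

## 3 The plateau

Let $K$ be a large number that bounds the size of the problem, and put

$$\varepsilon=K^{-C_0},\qquad \eta=\varepsilon^3,\qquad T=\lfloor \tfrac12\eta^{-2}\ln K\rfloor , \tag{3.1}$$

where $C_0$ is an absolute constant. We make three assumptions.

- **(A1)** $d\le h\le K$, $|X|\le K$ and $|y|\le1$.
- **(A2)** For a symmetric matrix $M$ with $0\preceq M\preceq I$, all entries of
$$\langle XX^T\rangle-I,\qquad \langle y^2XX^T\rangle-M,\qquad \langle yX\rangle,\qquad \langle y\,X\otimes X\otimes X\rangle$$
are at most $\varepsilon^4$ in absolute value.
- **(A3)** The initial weights satisfy $|v_0|\le\varepsilon^2$ and $W_0=\varepsilon U_0$, with $\frac12I\preceq U_0^TU_0\preceq2I$.

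At $v=0$ the gradient of $E$ with respect to $W$ vanishes. By (A2), its gradient with respect to $v$ is of order $\varepsilon^5$, up to powers of $K$. The gradient for a single pattern is generally of order $\varepsilon$. These points are therefore approximate versions of the unstable stationary points with zero output weights in [18].

For an $h\times d$ matrix $U$ of rank $d$, define

$$A=U^TU,\qquad Y=L_A^{-1}(M),\qquad \Phi(U)=-UYA. \tag{3.2}$$

Let $\hat U(s)$ solve

$$\hat U'=\Phi(\hat U),\qquad \hat U(0)=U_0. \tag{3.3}$$

Along this solution $A'=-2AYA$. Theorem 2.2 gives $0\preceq Y\preceq\frac12A^{-1}$, so $-A\preceq A'\preceq0$. The solution therefore exists for all $s\ge0$, and

$$e^{-s}A(0)\preceq A(s)\preceq A(0). \tag{3.4}$$

If $U_0^TU_0=I$, the solution is simply

$$\hat U(s)=U_0\,e^{-sM/2}. \tag{3.5}$$

**Theorem 3.1** *There are absolute constants $C_0$ and $K_0$ with the following property. If $K\ge K_0$ and (A1)–(A3) hold, then with probability at least $1-1/K$, on-line learning with the parameters (3.1) satisfies*

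$$|W_t-\varepsilon\,\hat U(\eta^2t)|\le\varepsilon^{6/5},\qquad |v_t|\le\varepsilon^{7/5}\qquad(0\le t\le T).$$

*This remains true if each gradient component is perturbed by at most $\varepsilon^6$, in a way that may depend on the past and the current pattern.*

By (3.5), the hidden weights shrink most slowly along the lowest eigenvector of $M$. The next theorem shows that a width proportional to $d$ already makes this direction dominate.

**Theorem 3.2** *Let $0<\gamma\le1$, $h\ge144d$ and $K\ge\max(K_0,(3h)^{4/\gamma})$, and assume (A1) and (A2). Suppose that the least eigenvalue of $M$ has unit eigenvector $m$, and that all other eigenvalues are larger by at least $\gamma$. Start with $|v_0|\le\varepsilon^2$ and independent $N(0,\varepsilon^2/h)$ hidden weights. Then, with probability at least $1-1/K-2e^{-d/2}$,*

$$|W_T(I-mm^T)|\le C_\gamma\sqrt{d/h}\;|W_T|, \tag{3.6}$$

*where $C_\gamma$ depends only on $\gamma$. The same perturbations are allowed as in theorem 3.1.*

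For the least permitted $K$, the number of steps is $h^{O(1/\gamma)}$.

## 4 On-line learning on the plateau

Put $\sigma=\sqrt\varepsilon$ and rescale:

$$W=\sigma^2U,\qquad v=\sigma^3a,\qquad \eta=\sigma^6,\qquad q=U^Ta.$$

We decompose

$$a=UA^{-1}q+a_\perp,\qquad U^Ta_\perp=0. \tag{4.1}$$

Let $N$ be the first time at which one of the conditions

$$K^{-1}I\preceq A\preceq4I,\qquad |q|\le K^4,\qquad |a_\perp|\le1 \tag{4.2}$$

fails, with $N=T$ if none fails before $T$. They hold initially, since $|a_0|\le\sigma$.

The notation $O^*(\sigma^k)$ means a quantity of norm at most $K^C\sigma^k$, where $C$ is absolute and *does not depend on $C_0$*. Only finitely many such bounds occur. We choose $C_0$ large compared with all their exponents, and then choose $K_0$ large. In this section $\langle\cdot\rangle$ averages over the next pattern with the past fixed.

We will use the following consequence of theorem 2.1. Suppose adapted increments satisfy $H_t=O^*(\sigma^k)$ and $\langle H_t\rangle=O^*(\sigma^l)$ for $t<N$. Since $T\le\sigma^{-12}\ln K$, with probability at least $1-e^{-K}$,

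$$\max_{t\le N}\Big|\sum_{i<t}H_i\Big|=O^*(\sigma^{k-6})+O^*(\sigma^{l-12}). \tag{4.3}$$

To see this, set the increments to zero from time $N$ on and subtract their conditional means. Then apply theorem 2.1 to each entry and each $t$, with $\lambda$ equal to $K\sqrt T$ times the bound on the differences.

### 4.1 A single step

Let $t<N$, so that $U$, $A^{-1}$, $q$ and $a$ are $O^*(1)$. With $z=UX$ we have

$$\tanh(\sigma^2z_j)=\sigma^2z_j-\tfrac13\sigma^6z_j^3+O^*(\sigma^{10}),\qquad \tanh'(\sigma^2z_j)=1-\sigma^4z_j^2+O^*(\sigma^8).$$

Hence $F=\sigma^5q\cdot X+O^*(\sigma^9)$ and $|r|\le2$. By (A2), the vector $\xi=rX$ satisfies

$$|\xi|\le2K,\qquad \langle\xi\rangle=-\sigma^5q+O^*(\sigma^8),\qquad \langle\xi\xi^T\rangle=M+O^*(\sigma^5). \tag{4.4}$$

Also $\langle r\,X\otimes X\otimes X\rangle=O^*(\sigma^5)$. The update (2.2) therefore becomes

$$\begin{aligned}
\Delta a&=\sigma^5U\xi+b, & b&=O^*(\sigma^9), & \langle b\rangle&=O^*(\sigma^{13}),\\
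\Delta U&=\sigma^7a\xi^T+B, & B&=O^*(\sigma^{11}), & \langle B\rangle&=O^*(\sigma^{15}).
\end{aligned} \tag{4.5}$$

The perturbations allowed in theorem 3.1 contribute $O^*(\sigma^{15})$ to $b$ and $O^*(\sigma^{16})$ to $B$, so they are included.

From (4.5),

$$\Delta q=\sigma^5A\xi+\sigma^7|a|^2\xi+U^Tb+B^Ta+O^*(\sigma^{12}).$$

Thus $\Delta q=\sigma^5A\xi+O^*(\sigma^7)$ and $\langle\Delta q\rangle=-\sigma^{10}Aq+O^*(\sigma^{12})$. It follows that

$$\langle\Delta(qq^T)\rangle=-\sigma^{10}\big(L_A(qq^T)-AMA\big)+O^*(\sigma^{12}). \tag{4.6}$$

### 4.2 The output weights stay small

**Lemma 4.1** *With probability at least $1-2e^{-K}$, we have $|q_t|^2\le2K^7$ and $|a_{\perp,t}|^2=O^*(\sigma)$ for all $t\le N$.*

**Proof** *The vector $q$.* Put $\nu=2\sigma^{10}/K$. The trace of (4.6), together with (4.2) and $\operatorname{tr}(AMA)\le16K$, gives

$$\langle\Delta|q|^2\rangle\le-\nu\,(|q|^2-9K^2).$$

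Moreover $|\Delta|q|^2|\le17K^5\sigma^5$. Let $D_i$ be the centred increment of $|q|^2$, set to zero for $i\ge N$. For $t\le N$,

$$|q_t|^2\le9K^2+\sum_{i<t}(1-\nu)^{t-1-i}D_i .$$

The squared bounds on the terms of this sum add up to at most $34^2K^{10}\sigma^{10}/\nu=578K^{11}$. By theorem 2.1, the sum exceeds $K^7$ with probability at most $e^{-K^3/1156}$. A union bound over $t\le T$ proves the first claim.

*The vector $a_\perp$.* The restoring force in (4.6) acts only on $q$. For $a_\perp$ we use instead

$$Q=\sigma^{-2}UU^T-aa^T,$$

which is conserved by the gradient flow of a linear network (see [10]). In one step (4.5) the terms of first order in $\xi$ cancel, and

$$Q_{t+1}=Q_t+\sigma^{12}|\xi|^2aa^T-\sigma^{10}U\xi\xi^TU^T+H_t .$$

Here $H_t$ collects the terms containing $b$ or $B$. By (4.5), $H_t=O^*(\sigma^9)$ and $\langle H_t\rangle=O^*(\sigma^{13})$. Since $\xi\xi^T\preceq|\xi|^2I$,

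$$Q_{t+1}\succeq(1-\theta_t)Q_t+H_t,\qquad \theta_t=\sigma^{12}|\xi|^2\in[0,1].$$

By (4.3), the sums $\Gamma_t=\sum_{i<t}H_i$ satisfy $\|\Gamma_t\|\le\zeta$ for $t\le N$, with some $\zeta=O^*(\sigma)$ that we take at least $\sigma^2$. Now

$$Q_{t+1}-\Gamma_{t+1}\succeq(1-\theta_t)(Q_t-\Gamma_t)-\theta_t\Gamma_t ,$$

and $Q_0\succeq-\sigma^2I$. Induction gives $Q_t-\Gamma_t\succeq-\zeta I$, so $Q_t\succeq-2\zeta I$. Finally $a_\perp^TQa_\perp=-|a_\perp|^4$, whence $|a_\perp|^2\le2\zeta$. ❑

### 4.3 The mean motion of the hidden weights

**Lemma 4.2** *With probability at least $1-3e^{-K}$, the conclusions of lemma 4.1 hold and*

$$U_t=U_0+\eta^2\sum_{i<t}\Phi(U_i)+O^*(\sigma^{1/2})\qquad(t\le N). \tag{4.7}$$

**Proof** By (4.1), (4.4) and (4.5),

$$\langle\Delta U\rangle=-\sigma^{12}UA^{-1}qq^T-\sigma^{12}a_\perp q^T+O^*(\sigma^{15}). \tag{4.8}$$

We remove the rapidly varying factor $qq^T$ by the perturbed test function method [14]. Define a linear map $\Psi_U$ and a correction $\Lambda$ by

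$$\Psi_U(Z)=UA^{-1}L_A^{-1}(Z),\qquad \Lambda=\Psi_U(qq^T).$$

On the set $I/(2K)\preceq A\preceq5I$, theorem 2.2 shows that $\Psi_U$, $\Phi(U)$ and their first two derivatives with respect to $U$ are $O^*(1)$. We have

$$\Delta\Lambda=\Psi_U(\Delta(qq^T))+(\Psi_{U+\Delta U}-\Psi_U)\big(qq^T+\Delta(qq^T)\big).$$

Recall that $\Delta U=O^*(\sigma^7)$, $\langle\Delta U\rangle=O^*(\sigma^{12})$ and $\Delta(qq^T)=O^*(\sigma^5)$. So $\Delta\Lambda=O^*(\sigma^5)$, and by Taylor's formula the second term has mean $O^*(\sigma^{12})$. Using (4.6) and $L_A^{-1}(AMA)=AYA$ in the first term gives

$$\langle\Delta\Lambda\rangle=-\sigma^{10}\big(UA^{-1}qq^T+\Phi(U)\big)+O^*(\sigma^{12}). \tag{4.9}$$

By (4.8) and (4.9), the increment

$$\Delta U-\sigma^2\Delta\Lambda-\sigma^{12}\Phi(U)+\sigma^{12}a_\perp q^T$$

is $O^*(\sigma^7)$ and has mean $O^*(\sigma^{14})$. Its partial sums are $O^*(\sigma)$ by (4.3). The terms $\sigma^2\Delta\Lambda$ telescope to $O^*(\sigma^2)$. By lemma 4.1, the terms $\sigma^{12}a_\perp q^T$ add up to $O^*(\sigma^{1/2})$. Since $\sigma^{12}=\eta^2$, this proves (4.7). ❑

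### 4.4 Stability of the differential equation

The matrix $A$ becomes badly conditioned, and the bound $O^*(1)$ on the derivative of $\Phi$ would allow errors to grow exponentially in $K$. Measuring them relative to $\hat U$ avoids this.

**Lemma 4.3** *Let $P(s)$ be a Lipschitz path with $P(0)=U_0$ and $|P'-\Phi(P)|\le\zeta$ almost everywhere on $[0,s_1]$. If $\zeta e^{6s_1}\le\frac1{10}$, then $|P(s)-\hat U(s)|\le\zeta e^{6s}$ on this interval.*

**Proof** Write $\Phi(U)=-G(U)U$, where $G(U)=UYU^T$ and $0\preceq G(U)\preceq\frac12I$. Put

$$A=\hat U^T\hat U,\qquad \hat U^+=A^{-1}\hat U^T,\qquad R=(P-\hat U)\hat U^+.$$

We first show that

$$|G(P)-G(\hat U)|\le5|R|\qquad\text{if }|R|\le\tfrac1{10}. \tag{4.10}$$

Let $D=A^{1/2}$, $O=\hat UD^{-1}$ and $V=PD^{-1}$. Then $O^TO=I$ and $|V-O|=|R|$. The matrix $Z=V^TV-I$ therefore satisfies $|Z|\le2.1|R|$. Define

$$Y_0=D\,L_A^{-1}(M)\,D,\qquad Y_1=D\,L_{P^TP}^{-1}(M)\,D.$$

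By theorem 2.2, $\|Y_0\|\le\frac12$ and $\|Y_1\|\le\frac12\|(I+Z)^{-1}\|\le0.64$. The two Lyapunov equations read

$$D^2Y_0+Y_0D^2=DMD=D^2(I+Z)Y_1+Y_1(I+Z)D^2 .$$

In an orthonormal basis in which $D=\operatorname{diag}(d_i)$, subtraction gives

$$(Y_1-Y_0)_{ij}=-\frac{d_i^2(ZY_1)_{ij}+d_j^2(Y_1Z)_{ij}}{d_i^2+d_j^2}.$$

Up to sign this is a convex combination, whatever the condition number of $D$. Hence $|Y_1-Y_0|\le2|Z|\,\|Y_1\|\le2.7|R|$. Since $G(P)=VY_1V^T$, $G(\hat U)=OY_0O^T$ and $\|V\|\le1.1$, inequality (4.10) follows.

Differentiation gives $(\hat U^+)'=\hat U^+G(\hat U)$, so

$$R'=-G(P)R+R\,G(\hat U)-\big(G(P)-G(\hat U)\big)\hat U\hat U^++(P'-\Phi(P))\hat U^+ .$$

By (3.4) and (4.10), $|R'|\le6|R|+\sqrt2\,\zeta e^{s/2}$ as long as $|R|\le\frac1{10}$. Gronwall's inequality gives $|R|\le\frac{\sqrt2}{5.5}\zeta e^{6s}$, so $|R|$ never reaches $\frac1{10}$. Finally $P-\hat U=R\hat U$ and $\|\hat U\|\le\sqrt2$. ❑

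**Proof of theorem 3.1** Work on the event of lemma 4.2. Let $P$ interpolate linearly between the values

$$P(\eta^2t)=U_0+\eta^2\sum_{i<t}\Phi(U_i),\qquad t\le N.$$

On the $t$-th interval, $P$ is within $O^*(\sigma^{1/2})$ of $U_t$. Hence $P'-\Phi(P)=O^*(\sigma^{1/2})$. Since $e^{6s}\le K^3$, lemma 4.3 gives

$$U_t-\hat U(\eta^2t)=O^*(\sigma^{1/2})\qquad(t\le N).$$

By (3.4), $\frac12K^{-1/2}I\preceq\hat U^T\hat U\preceq2I$. So the first condition of (4.2) holds at time $N$, and the other two hold by lemma 4.1. Therefore $N=T$.

For $C_0$ large, $O^*(\sigma^{1/2})\le\varepsilon^{1/5}$ and $|v_t|=O^*(\sigma^3)\le\varepsilon^{7/5}$. ❑

### 4.5 The direction that survives

**Lemma 4.4** *Let $M$, $m$ and $\gamma$ be as in theorem 3.2, and let $\|A(0)-I\|\le\delta\le\frac12$. For $s\ge s_0=2/\gamma$,*

$$\frac{|\hat U(s)(I-mm^T)|^2}{|\hat U(s)|^2}\le C_\gamma\delta^2+d\,e^{-\gamma(s-s_0)/2}.$$

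**Proof** By enlarging $C_\gamma$ we may assume that $\delta$ is small in terms of $\gamma$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $A(s)$, with orthonormal eigenvectors $f_i$. Put $\rho=\lambda_2/\lambda_1$, and let $\theta$ be the angle between the lines through $f_1$ and $m$.

*Up to time $s_0$.* On the convex set $\frac12e^{-s_0}I\preceq A\preceq2I$, the map $A\mapsto-2AYA$ is Lipschitz in operator norm. By theorem 2.2, its constant depends only on $\gamma$. Comparison with the solution $e^{-sM}$ gives $\|A(s_0)-e^{-s_0M}\|\le C_\gamma\delta$. By theorem 2.4,

$$\rho(s_0)\le\tfrac12,\qquad \theta(s_0)\le C_\gamma\delta .$$

*After time $s_0$.* In an eigenbasis of $A$,

$$f_i^TA'f_j=-\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,f_i^TMf_j . \tag{4.11}$$

First order perturbation theory gives $(\ln\lambda_i)'=-f_i^TMf_i$ almost everywhere, with a suitable choice of $f_i$ at multiple eigenvalues. Let $\mu$ be the least eigenvalue of $M$. Then

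$$f_1^TMf_1\le\mu+\theta^2,\qquad f_2^TMf_2\ge\mu+\gamma(1-\theta^2).$$

So $(\ln\rho)'\le-\gamma/2$ as long as $\theta^2\le\gamma/4$. During that time $\lambda_1$ is simple, and (4.11) gives

$$f_1'=-\sum_{j\ge2}\frac{2\lambda_1\lambda_j}{\lambda_1^2-\lambda_j^2}\,(f_j^TMf_1)\,f_j .$$

Consequently

$$\theta'\le|f_1'|\le3\rho\,|(M-\mu I)f_1|\le3\rho\,\theta .$$

Since $\int3\rho\,ds\le3/\gamma$, we obtain $\theta\le e^{3/\gamma}\theta(s_0)$. For small $\delta$ the condition $\theta^2\le\gamma/4$ therefore persists. The ratio in the lemma is at most $\theta^2+d\rho$. ❑

**Proof of theorem 3.2** By theorem 2.3, except with probability $2e^{-d/2}$,

$$\|U_0^TU_0-I\|\le6\sqrt{d/h}\le\tfrac12 .$$

Thus (A3) holds. The choice of $K$ gives $\eta^2T\ge s_0+(2/\gamma)\ln h$, so lemma 4.4 proves (3.6) for $\hat U(\eta^2T)$. This matrix has norm at least $K^{-1/4}/\sqrt2$. The error $\varepsilon^{1/5}$ from theorem 3.1 is less than $1/h$ times that norm, and is absorbed in $C_\gamma$. ❑

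**Conclusion 4.1** *Under (A1)–(A3), and up to time $T$, on-line learning moves the hidden weights along the plateau almost deterministically. The motion depends on the target only through $\langle y^2XX^T\rangle$.*

For example, ordinary parity of at least four $\pm1$ bits has $M=I$. Then $\hat U(s)=e^{-s/2}U_0$, and the weights merely shrink. We now turn to tasks where they also change direction.

## 5 Two tasks

### 5.1 A hidden direction in Gaussian inputs

Let $x\sim N(0,I_n)$ with $n\ge2$. Let $y=g(u\cdot x)$, where $|u|=1$ and $|g|\le1$. For a standard normal variable $z$, put

$$\beta_0=\langle g(z)^2\rangle,\qquad \beta_1=\langle g(z)^2z\rangle,\qquad \beta_2=\langle g(z)^2(z^2-1)\rangle,$$

$$\gamma=\tfrac12\Big(\sqrt{\beta_2^2+4\beta_1^2}-\beta_2\Big).$$

Thus $\gamma>0$ unless $\beta_1=0$ and $\beta_2\ge0$. Write $\tilde W$ for $W$ without its column of thresholds.

**Theorem 5.1** *Suppose that $\langle g(z)z^i\rangle=0$ for $0\le i\le3$ and that $\gamma>0$. Let $h\ge144(n+1)$, and use the initial weights and parameters of theorem 3.2 with the least permitted $K$. After $T=h^{O(1/\gamma)}$ steps of on-line learning, with probability at least $1-2/K-2e^{-n/2}$,*

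$$|\tilde W_T(I-uu^T)|\le C_\gamma\sqrt{n/h}\;|\tilde W_T| .$$

**Proof** Let $e_0$ be the threshold direction, and identify $u$ with $(0,u)$. Then

$$M=\langle y^2XX^T\rangle=\beta_0I+\beta_1(e_0u^T+ue_0^T)+\beta_2uu^T .$$

Its least eigenvalue is $\beta_0-\gamma$, and all others are at least $\beta_0$. In particular $\gamma\le1$. The corresponding unit eigenvector is $m=m_0e_0+m_1u$, with $\gamma m_0=-\beta_1m_1$. Since $|\beta_1|\le1$, we have $|m_1|\ge\gamma/\sqrt2$.

The event $|X|>K$ has probability at most $e^{-K}$. Conditioning on its complement changes the moments in (A2) by $O(e^{-K/2})$, so the conditioned patterns satisfy (A1) and (A2). Runs with conditioned and unconditioned patterns can be coupled to agree, except with probability $Te^{-K}\le1/K$.

By theorem 3.2, $\tilde W_T$ differs from $m_1(W_Tm)u^T$ by at most $C_\gamma\sqrt{d/h}\,|W_T|$. With the lower bound on $|m_1|$, this gives the claim after enlarging $C_\gamma$. ❑

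The bound depends only on the modulus $|g|$. Take for instance $|g(z)|=1$ for $z>0$ and $|g(z)|=\frac12$ for $z\le0$, so that $\gamma=3/(4\sqrt{2\pi})$. Apply theorem 2.5 after changing variables by the normal distribution function. For every $\ell$, it supplies signs that make $g$ orthogonal to all polynomials of degree less than $\ell$.

**Conclusion 5.1** *There are single-index targets with arbitrarily large information exponent whose direction is found by plain on-line learning within one and the same polynomial number of steps. Width $O(n)$ suffices for any fixed accuracy.*

### 5.2 The parity of an unknown set of inputs

Let $x$ be uniform on $\{-1,1\}^n$. For a set $S$ of $k$ inputs, put

$$\chi_S=\prod_{i\in S}x_i,\qquad \kappa=k^{-1/2},\qquad z=\kappa\sum_{i\in S}x_i,\qquad y_S=\chi_S\,\frac{3+\cos z}{4}. \tag{5.1}$$

The sign of $y_S$ is the parity of $S$, and its modulus lies between $\frac12$ and 1. Expanding $\cos z=\operatorname{Re}\prod_{i\in S}(\cos\kappa+\mathrm i\,x_i\sin\kappa)$ gives

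$$y_S=\sum_{J\subseteq S}c_J\,\chi_{S\setminus J},\qquad |c_J|\le\kappa^{|J|}. \tag{5.2}$$

#### 5.2.1 On-line learning

**Theorem 5.2** *Let $k\ge\ln n$ and $n^3\le h\le n^6$. Use the initial weights and parameters of theorem 3.2 with $\gamma=\frac15$ and the least permitted $K$. After $T=n^{O(1)}$ steps, with probability tending to 1 uniformly in $S$, the columns of $W_T$ with more than half the largest column norm are exactly those of the inputs in $S$.*

**Proof** By (5.2), the Fourier coefficients of $y_S$ of degree at most 3 are bounded by $\kappa^{k-3}$. This is eventually smaller than any fixed power of $1/n$. Hence (A1) and (A2) hold with $M=\langle y_S^2XX^T\rangle$.

We have

$$16y_S^2=\tfrac{19}2+6\cos z+\tfrac12\cos2z .$$

All diagonal entries of $M$ equal $\langle y_S^2\rangle$. The only other nonzero entries have both indices in $S$, and they equal $-\beta$, where

$$16\beta=6\sin^2\kappa\,\cos^{k-2}\kappa+\tfrac12\sin^22\kappa\,\cos^{k-2}2\kappa .$$

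The lowest eigenvector is therefore $m=\kappa\mathbf 1_S$, with gap at least

$$(k-1)\beta\longrightarrow\tfrac1{16}(6e^{-1/2}+2e^{-2})>\tfrac15 .$$

By (3.6), column $i$ of $W_T$ has norm $(m_i+O(1/n))\,|W_T|$. Since $\kappa\ge n^{-1/2}$, the claim follows. ❑

#### 5.2.2 Batch learning

For any network, and any weight $\omega$ in it,

$$\partial E/\partial\omega=\langle F\,\partial_\omega F\rangle-\langle y\,\partial_\omega F\rangle .$$

So batch learning sees the target only through correlations. A *correlational query with tolerance $\rho$* names a function $\varphi(x)$ with $\langle\varphi^2\rangle\le1$, and receives a number within $\rho$ of $\langle y\varphi\rangle$. Part (a) below follows the standard argument of [13].

**Theorem 5.3** *Let $S$ be a uniformly random set of $k=\lceil n/2\rceil$ inputs.*

*(a) For any algorithm that makes at most $2^{n/4}$ correlational queries with tolerance $\rho=2^{-n/4}$, there are admissible answers under which it finds $S$ with probability $2^{-\Omega(n)}$.*

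*(b) Run exact batch learning on (2.1), with $h\le n^6$ and learning rates at most $1/h$. Start from $v_0=0$ and any $W_0$ independent of $S$. With probability $1-2^{-\Omega(n)}$, the weights move by at most $2^{-n/8}$ during the first $2^{n/10}$ steps.*

**Proof** Let $\langle\varphi^2\rangle\le1$. By (5.2),

$$|\langle y_S\varphi\rangle|\le\sum_{J\subseteq\{1,\dots,n\}}\kappa^{|J|}\,|\langle\chi_{S\triangle J}\,\varphi\rangle| .$$

Minkowski's inequality and Parseval's identity give

$$\sum_{|S|=k}\langle y_S\varphi\rangle^2\le(1+\kappa)^{2n}\le e^{3\sqrt n}.$$

There are at least $2^n/(n+1)$ sets $S$. So for large $n$,

$$\Pr\big(|\langle y_S\varphi\rangle|>\rho\big)\le2^{-n/3}. \tag{5.3}$$

(a) Fix the random choices of the algorithm, and consider the run in which every answer is 0. By (5.3), all these answers are admissible except with probability $2^{-n/12}$. The output of this run does not depend on $S$.

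(b) By (5.3), with probability $1-2^{-\Omega(n)}$ all the numbers

$$\langle y_S\tanh(w_j\cdot X)\rangle,\qquad \langle y_S\tanh'(w_j\cdot X)X_i\rangle$$

are at most $\rho$ in absolute value at $W_0$. Put $R=|v|+|W-W_0|$ and suppose $R\le\sqrt\rho$. Below, $p$ denotes a fixed polynomial in $n$.

By Taylor's formula, the vector $c$ with entries $\langle y_S\tanh(w_j\cdot X)\rangle$ satisfies $|c|\le p\,(\rho+R^2)$. A batch step replaces $v$ by $(I-\eta H)v+\eta c$, where $H$ is the Gram matrix of the hidden nodes and $0\preceq H\preceq hI$. So $|v|$ grows by at most $|c|$.

The gradient with respect to $w_j$ is $v_j\langle(F-y_S)\tanh'(w_j\cdot X)X\rangle$. These gradients have total norm at most $pR(\rho+R)$.

Thus $R$ grows by at most $4p\rho$ per step. For large $n$ we have $4p\rho\,2^{n/10}\le\sqrt\rho$, and the claim follows by induction. ❑

Part (a) covers batch learning with exponentially small gradient errors on any polynomial-size network, from any initial weights. Theorem 5.2 tolerates gradient errors as large as $\varepsilon^6=n^{-O(1)}$.

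**Conclusion 5.2** *On the tasks (5.1) with a random set $S$ of $\lceil n/2\rceil$ inputs, take the same network, the same initial weights with $v_0=0$, and the same learning rate. On-line learning finds $S$ in polynomially many steps, while batch learning needs exponentially many.*

#### 5.2.3 Reducing the error

At time $T$ the output is still almost zero. Following the two-stage scheme used for example in [8, 15], one can then reset the thresholds and train the output weights.

Take $h=n^6$. Rescale each hidden node so that its largest input weight has modulus $n$. Give it the threshold $n\vartheta_j$, with the $\vartheta_j$ independent and uniform on the $2n+2$ half-integers in $[-n-\frac12,n+\frac12]$. Train only $v$ on-line, from zero, for $n^9$ steps with learning rate $1/h$, and average the iterates.

**Theorem 5.4** *Under the assumptions of theorem 5.2 with $h=n^6$, this second stage reaches $E\le1/n$ with probability tending to 1.*

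**Proof** Call node $j$ aligned if $|w_j-(w_j\cdot m)m|\le n^{-2}|w_j|$ at time $T$. By (3.6), the other nodes carry a fraction $O(1/n)$ of $|W_T|^2$.

Equation (3.3) has a solution of the form $\hat U=U_0B$, with $B$ a $d\times d$ matrix, and $|\hat U|\ge\|B\|/\sqrt2$. With probability tending to 1, every row of $U_0$ has norm at most $2\sqrt{d/h}$. By theorem 3.1, each node therefore carries a fraction $O(n/h)$ of $|W_T|^2$. So there are $\Omega(n^5)$ aligned nodes.

Put $s=\sum_{i\in S}x_i$. After rescaling, an aligned node computes

$$\tanh\big(n(\pm s+\vartheta_j+O(n^{-1/2}))\big),$$

which is within $2e^{-n/2}$ of a step function of $s$. With probability tending to 1, all $2n+2$ functions $\operatorname{sign}(s-\vartheta)$ occur up to sign. The target is a function of $s$ bounded by 1, so it is a combination of these step functions with coefficients in $[-1,1]$.

Hence there is a vector $v^*$ with $|v^*|^2\le2n+2$ whose residual $r^*$ is exponentially small on every pattern. Each training step satisfies

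$$\Delta|v-v^*|^2\le\frac{2r(r^*-r)+r^2}{h}=\frac{(r^*)^2-(r-r^*)^2}{h}.$$

Summing over the steps bounds the average of $r^2$ by $O(hn/n^9)=O(n^{-2})$. By convexity, the averaged weights have expected error $O(n^{-2})$. Markov's inequality completes the proof. ❑

## 6 Conclusions

We determined how on-line backpropagation moves on the plateau of a wide tanh network, for small initial weights, a small learning rate, whitened inputs, and bounded targets without correlations of low degree. The hidden weights follow equation (3.3). When the least eigenvalue of $\langle y^2XX^T\rangle$ has a fixed gap, they turn towards its eigenvector in polynomial time.

The difference between on-line and batch learning at unstable stationary points, noted in [18], can thus be the difference between polynomial and exponential time. The flatness of a saddle point does not by itself determine how long on-line learning needs to find the relevant direction.

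We have not shown that the unmodified algorithm also lowers the error in polynomial time, since theorem 5.4 uses a second stage. That question remains open, as do the case of initial weights of order one and the best degree of the polynomials.
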